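# Do Two Moments per Client Suffice to Quantify the Generalization Error of Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ju, Yang, Liu, Liang and Shroff computed the exact expected model error of federated averaging for Gaussian linear regression with heterogeneous, time-varying clients. Their main theorem concerns clients that train to convergence in every round. We give a short, self-contained proof. Measured against the client's own ground truth, a local update has a mean and a variance described by three scalars, and independence then determines the error of the average. No cross-client moment has to be evaluated, and no random-matrix formula is imported. One argument covers the over- and under-parameterized regimes, including systems with clients of both kinds. The same reduction yields their theorems for finitely many local steps. We also correct one constant in a special case of the main theorem.

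## 1 Introduction

In federated learning (FL), clients train on their own data and a server periodically averages their models. Ju et al. [1] determined how the error of this procedure depends on the number $K$ of local steps in a Gaussian linear model. Their main theorem [1, Theorem 3] treats $K=\infty$, and it allows sample sizes, noise levels and ground truths to vary across clients and rounds.

Their proof splits each client's error into three vectors and expands the squared norm of the average. This leaves six kinds of nonzero moments, three of which involve two clients. They are evaluated with two imported Gaussian-matrix lemmas and a third lemma, proved by pairing each data matrix with a reflected copy. The under-parameterized regime and the cases $K=1$ and $K<\infty$ each receive a separate calculation. This suggests a question:

> **(Q)** How much must we know about a single client in order to determine the error of the whole system?

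A mean and a variance are enough. Our contributions are the following.

- **A simpler proof of the main theorem (Theorem 2 below).** We study the *displacement* of a client in terms of the gap between its starting point and its *own* ground truth. The inherited error and the heterogeneity then merge into one vector, and the six moments are replaced by additivity of variance. The identity $P^\top P=P$ shows that the two projection lemmas of [1] are one fact, which follows from a trace. We prove the noise moment directly.
- **One argument for all cases.** The proof does not distinguish the two regimes, so it also covers mixtures of them. Changing the three scalars gives Theorems 1 and 2 of [1].
- **A correction.** We obtain the general formulas of [1, Theorem 3] unchanged. The constant $D$ printed in its balanced special case is incorrect for heterogeneous clients. We prove the correct value and give a counterexample to the printed one.

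Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results, Section 5 proves the main theorem in full, and Section 6 concludes. The supplemental material concerns only finite $K$.

## 2 Related Work

**1) Exact errors in FL:** The model and the formulas reproved here are due to Ju et al. [1], and we know of no other proof of their full theorem. The FedAvg algorithm is from [2]. Averages of under-parameterized least-squares estimators were analyzed in [3, 4]. The over-parameterized problem with one client and many rounds is the continual-learning model of [5].

**2) Gaussian least squares:** The risk for one client and one round is due to Breiman and Freedman [6] when $p<n$, and to Belkin, Hsu and Xu [7] when $p>n$. The latter use rotational symmetry and the inverse chi-square law of the diagonal entries of an inverse Wishart matrix. Our one-client calculation rests on the same classical ideas. We express the noise term through distances between columns, an identity that Tao and Vu call the negative second moment identity [8].

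**3) Averaged projections:** Richtárik and Takáč [9] and Moorman et al. [10] proved mean-square convergence bounds for averages of independent random projections. Zhu, Vardhan and Mazumdar [11] studied local training through averaged projections on fixed datasets. Splitting an average into its mean and variance is standard in the analysis of mini-batch methods. We claim none of these tools as new. Our contribution is the reduction of the theorems of [1] to the single-client identity (18).

## 3 System Model

### 3.1 Data and Heterogeneity

There are $m$ clients and $T$ rounds. In round $t$, client $i$ receives $n_{(i),t}\ge1$ samples,

$$
y_{(i),t}=X_{(i),t}^\top w_{(i),t}+\epsilon_{(i),t},\qquad X_{(i),t}\in\mathbb R^{p\times n_{(i),t}}. \tag{1}
$$

The target $w^*$, the ground truths $w_{(i),t}$ and the initial model $\hat w_0$ are fixed vectors in $\mathbb R^p$. Heterogeneity is measured by $\gamma_{(i),t}:=w^*-w_{(i),t}$.

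**Assumption 1.** The entries of $X_{(i),t}$ are $\mathcal N(0,1)$, and those of $\epsilon_{(i),t}$ are $\mathcal N(0,\sigma_{(i),t}^2)$. All entries, over all clients and rounds, are independent.

This assumption is in force throughout. When the round is clear, we shorten the subscript $(i),t$ to $i$.

### 3.2 Federated Learning Process

In round $t$, each client starts from $\hat w_{t-1}$ and returns a model $\hat w_{(i),t}$. The server forms

$$
\hat w_t:=\sum_i q_i\hat w_{(i),t},\qquad q_i:=\frac{n_i}{\sum_j n_j}. \tag{2}
$$

The loss on $n$ samples is $\|y-X^\top w\|^2/(2n)$.

**Finite $K$.** The client takes $K$ gradient steps of size $\alpha_{(i),t}$, using disjoint batches of $\tilde n_i=\lfloor n_i/K\rfloor\ge1$ samples.

**$K=\infty$.** The client returns the minimizer of its loss nearest to $\hat w_{t-1}$. Almost surely, this is the nearest interpolant if $p>n_i$ and the unique least-squares solution if $p<n_i$. In either case,

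$$
\hat w_{(i),t}=\hat w_{t-1}+(X_i^\top)^+\big(y_i-X_i^\top\hat w_{t-1}\big), \tag{3}
$$

where $+$ denotes the Moore–Penrose inverse.

### 3.3 Performance Metric and Notation

Let $\Delta_t:=w^*-\hat w_t$. We seek the expected model error $\mathbb E\|\Delta_t\|^2$.

For a random vector $u$, put $\operatorname{Var}u:=\mathbb E\|u-\mathbb Eu\|^2$. For square-integrable vectors, with the $u_i$ independent,

$$
\mathbb E\|u\|^2=\|\mathbb Eu\|^2+\operatorname{Var}u,\qquad
\operatorname{Var}\sum_i q_iu_i=\sum_i q_i^2\operatorname{Var}u_i. \tag{4}
$$

As in [1], the solution of the recurrence $\beta_l=a_l\beta_{l-1}+b_l$ is written

$$
\mathcal F\big(t,\beta_0,(a_l),(b_l)\big):=\beta_0\prod_{l=1}^t a_l+\sum_{l=1}^t b_l\prod_{j=l+1}^t a_j. \tag{5}
$$

## 4 Main Results

Each local rule will assign three scalars $\rho_i,\kappa_i,\nu_i$ to client $i$ in round $t$. They measure its mean progress, its sampling variance and its noise variance. Given these scalars, define

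$$
A_t:=\sum_i q_i(1-\rho_i),\qquad b_t:=\sum_i q_i\rho_i\gamma_i,\qquad g_t:=\mathcal F\big(t,\Delta_0,(A_l),(b_l)\big), \tag{6}
$$

$$
\tilde C_t:=A_t^2+\sum_i q_i^2\kappa_i, \tag{7}
$$

$$
\tilde D_t:=\|b_t\|^2+\sum_i q_i^2\big(\nu_i+\kappa_i\|\gamma_i\|^2\big)+2\Big(A_tb_t-\sum_i q_i^2\kappa_i\gamma_i\Big)^{\!\top}g_{t-1}. \tag{8}
$$

In the *simple case* of [1], the values $n,\sigma,\alpha$ are common to all clients and rounds. In addition, every round has $\sum_i\gamma_i=0$ and $\frac1m\sum_i\|\gamma_i\|^2=\overline{\|\gamma\|^2}$. Then $q_i=1/m$ and $b_t=0$, so

$$
\tilde C_t=(1-\rho)^2+\frac{\kappa}{m},\qquad \tilde D_t=\frac{\nu+\kappa\,\overline{\|\gamma\|^2}}{m}. \tag{9}
$$

### 4.1 The $K=1$ and $K<\infty$ Cases

Put $\mathcal A_i:=(1-\alpha_i)^2+\alpha_i^2(p+1)/\tilde n_i$, and take

$$
\rho_i:=1-(1-\alpha_i)^K,\qquad \kappa_i:=\mathcal A_i^K-(1-\alpha_i)^{2K},\qquad \nu_i:=\frac{\alpha_i^2p\sigma_i^2}{\tilde n_i}\sum_{k=0}^{K-1}\mathcal A_i^k. \tag{10}
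$$

**Theorem 1** ([1, Theorems 1 and 2]). *For finite $K$ and $1\le t\le T$,*

$$
\mathbb E\|\Delta_t\|^2=\mathcal F\big(t,\|\Delta_0\|^2,(\tilde C_l),(\tilde D_l)\big).
$$

Appendix A gives the proof, and Appendix B converts the coefficients into those of [1]. The main theorem does not depend on this result.

### 4.2 The $K=\infty$ Case

Put $r_i:=\min\{n_i,p\}$, and now take

$$
\rho_i:=\frac{r_i}{p},\qquad \kappa_i:=\rho_i(1-\rho_i),\qquad \nu_i:=\frac{r_i\sigma_i^2}{|p-n_i|-1}. \tag{11}
$$

To state the theorem in its original form, define

$$
C_t:=\sum_i q_i^2(1-\rho_i)+\sum_{i\ne j}q_iq_j(1-\rho_i)(1-\rho_j), \tag{12}
$$

$$
D_t:=\sum_i q_i^2\big(\nu_i+\rho_i\|\gamma_i\|^2\big)+\sum_{i\ne j}q_iq_j\big(\rho_i\rho_j\gamma_i^\top\gamma_j+2(1-\rho_i)\rho_j\gamma_j^\top g_{t-1}\big), \tag{13}
$$

where the double sums run over ordered pairs. If all clients are over-parameterized, then $\rho_i=n_i/p$, and $A_t,b_t,g_t,C_t,D_t$ are exactly the quantities of [1].

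**Theorem 2** (Main theorem; [1, Theorem 3], extended and with $D$ corrected). *Let $K=\infty$ and $1\le t\le T$.*

*(a) Suppose that $|p-n_{(i),l}|>1$ for all $i$ and $l$. This holds in particular in the over-parameterized regime $p>\max n_{(i),l}+1$. Then*

$$
\mathbb E\|\Delta_t\|^2=\mathcal F\big(t,\|\Delta_0\|^2,(C_l),(D_l)\big). \tag{14}
$$

*(b) If round $t$ is under-parameterized, that is, $p<\min_i n_{(i),t}-1$, then*

$$
\mathbb E\|\Delta_t\|^2=\Big\|\sum_i q_i\gamma_i\Big\|^2+\sum_i\frac{q_i^2\,p\,\sigma_i^2}{n_i-p-1}. \tag{15}
$$

*(c) In the simple case,*

$$
\mathbb E\|\Delta_t\|^2=
\begin{cases}
C^t\|\Delta_0\|^2+\dfrac{1-C^t}{1-C}\,D, & p>n+1,\\[2ex]
\dfrac{p\sigma^2}{m(n-p-1)}, & p<n-1,
\end{cases} \tag{16}
$$

*where, for $p>n+1$,*

$$
C:=\frac1m\Big(1-\frac np\Big)+\frac{m-1}{m}\Big(1-\frac np\Big)^2<1,\qquad
D:=\frac{n\sigma^2}{m(p-n-1)}+\frac{n}{mp}\Big(1-\frac np\Big)\overline{\|\gamma\|^2}. \tag{17}
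$$

**Insight 1) The printed constant $D$ is missing a factor.** In [1], the last term of $D$ appears as $\frac np\overline{\|\gamma\|^2}$, which disagrees with that paper's own general formula (13). It can also be refuted directly.

Take $m=n=2$, $p=4$, $\sigma=0$, $\Delta_0=0$ and $\gamma_1=-\gamma_2=\gamma$ with $\|\gamma\|=1$. By (3), $\Delta_1=\frac12(P_1-P_2)\gamma$, where $P_i$ is the orthogonal projection onto the column space of $X_i$. Since $-I\preceq P_1-P_2\preceq I$, we always have $\|\Delta_1\|^2\le1/4$. The printed constant predicts an expectation of $1/2$, whereas (17) gives $1/8$.

**Insight 2) Adding clients suppresses heterogeneity as well as noise.** In the over-parameterized simple case,

$$
\lim_{t\to\infty}\mathbb E\|\Delta_t\|^2=\frac{D}{1-C}
=\frac{\frac{p\sigma^2}{p-n-1}+\big(1-\frac np\big)\overline{\|\gamma\|^2}}{m+(m-1)\big(1-\frac np\big)}.
$$

Both contributions decay like $1/m$. With the printed constant, the heterogeneity contribution would persist as $m\to\infty$.

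## 5 Proof of Theorem 2

**Step 1: One client.** Fix a client with $|p-n|>1$ and drop its index. Let it start at a fixed point $\hat w$. Write $z:=w-\hat w$ for the gap to its own ground truth, and $u$ for its returned model minus $\hat w$. We claim that

$$
\boxed{\ \mathbb Eu=\rho z,\qquad \operatorname{Var}u=\kappa\|z\|^2+\nu.\ } \tag{18}
$$

By (1) and (3),

$$
u=Pz+(X^\top)^+\epsilon, \tag{19}
$$

where $P=(X^\top)^+X^\top$ is the orthogonal projection onto the column space of $X$. It has rank $r$ almost surely.

*The signal.* The law of $X$ is invariant under orthogonal maps of $\mathbb R^p$, so $a^\top(\mathbb EP)a$ is the same for all unit vectors $a$. The symmetric matrix $\mathbb EP$ is therefore a multiple of $I$. Its trace is $r$, so $\mathbb EP=\rho I$. Since $\|Pz\|^2=z^\top Pz$, the vector $Pz$ has mean $\rho z$ and variance $(\rho-\rho^2)\|z\|^2=\kappa\|z\|^2$.

*The noise.* Given $X$, the second term of (19) has mean zero and mean square $\sigma^2\|X^+\|_F^2$. It therefore adds $\sigma^2\,\mathbb E\|X^+\|_F^2$ to the variance and nothing to the mean, once we know that this expectation is finite.

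To compute it, let $G$ be whichever of $X,X^\top$ has $r$ columns. Let $h_j$ be the component of its $j$th column orthogonal to the other columns. Row $j$ of $G^+=(G^\top G)^{-1}G^\top$ lies in the column space of $G$. Because $G^+G=I$, this row is orthogonal to the other columns and has inner product $1$ with column $j$. Hence it equals $h_j^\top/\|h_j\|^2$, and

$$
\|X^+\|_F^2=\|G^+\|_F^2=\sum_{j=1}^r\|h_j\|^{-2}.
$$

Given the other columns, $h_j$ is a standard Gaussian vector in a space of dimension $d=|p-n|+1\ge3$. Polar coordinates and one integration by parts give

$$
\mathbb E\|h_j\|^{-2}=\frac{\int_0^\infty s^{d-3}e^{-s^2/2}\,ds}{\int_0^\infty s^{d-1}e^{-s^2/2}\,ds}=\frac1{d-2}.
$$

The noise thus contributes $r\sigma^2/(|p-n|-1)=\nu$, which proves (18).

**Step 2: One round.** Let $\mathbb E_t$ denote expectation over the data of round $t$, with the earlier rounds fixed. Client $i$ has gap $z_i=\Delta_{t-1}-\gamma_i$, the displacements $u_i$ are conditionally independent, and $\Delta_t=\Delta_{t-1}-\sum_i q_iu_i$. By (18) and (4),

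$$
\mathbb E_t\Delta_t=A_t\Delta_{t-1}+b_t, \tag{20}
$$

$$
\mathbb E_t\|\Delta_t\|^2=\|A_t\Delta_{t-1}+b_t\|^2+\sum_i q_i^2\big(\kappa_i\|\Delta_{t-1}-\gamma_i\|^2+\nu_i\big). \tag{21}
$$

Suppose that (18) holds in every round. By induction, all second moments are finite and $\mathbb E\Delta_t=g_t$. The right side of (21) is $\tilde C_t\|\Delta_{t-1}\|^2$ plus an affine function of $\Delta_{t-1}$, whose value at $g_{t-1}$ is $\tilde D_t$. Taking expectations gives

$$
\mathbb E\|\Delta_t\|^2=\tilde C_t\,\mathbb E\|\Delta_{t-1}\|^2+\tilde D_t. \tag{22}
$$

**Step 3: The stated formulas.** For (a), compare (7)–(8) with (12)–(13). The terms with $i\ne j$ in $A_t^2$, $\|b_t\|^2$ and $2A_tb_t^\top g_{t-1}$ are the displayed double sums. The terms with $i=j$ agree because

$$
(1-\rho_i)^2+\kappa_i=1-\rho_i,\qquad \rho_i^2+\kappa_i=\rho_i,\qquad \rho_i(1-\rho_i)-\kappa_i=0.
$$

Thus $\tilde C_t=C_t$ and $\tilde D_t=D_t$, and (22) gives (14).

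For (b), we have $\rho_i=1$ and $\kappa_i=A_t=0$. The right side of (21) is then the constant in (15).

For (c) with $p>n+1$, substituting (11) into (9) gives (17), and $C\le1-n/p<1$. Summing the geometric series in (14) gives the first line of (16). The second line is a special case of (15). ∎

*Intuition for (18).* The vector $Pz$ has the same mean and variance as $\xi z$, where $\xi$ is Bernoulli with parameter $\rho$. As far as the expected error is concerned, a noiseless client tosses a coin, and either jumps to its own ground truth or stays where it is. With independent coins, $C_t=\mathbb E\big(\sum_i q_i(1-\xi_i)\big)^2$ is the mean square of the total weight of the clients that stay. An under-parameterized client always jumps.

## 6 Conclusion

The exact error formulas of [1] follow from the mean and variance of one client's displacement, expressed through the gap to its own ground truth. The local rule enters only through the three scalars in (18), and aggregation requires only independence. This gives a short proof of the main theorem, extends it to mixtures of over- and under-parameterized clients, and supplies the correct heterogeneity term in the balanced case.

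## References

[1] P. Ju, H. Yang, J. Liu, Y. Liang and N. Shroff. Can we theoretically quantify the impacts of local updates on the generalization performance of federated learning? *MobiHoc*, 2024. arXiv:2409.03863, whose text and numbering we follow.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[3] E. Dobriban and Y. Sheng. Distributed linear regression by averaging. arXiv:1810.00412.

[4] K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. arXiv:2010.00753.

[5] S. Lin, P. Ju, Y. Liang and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.

[6] L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *Journal of the American Statistical Association* 78, 1983.

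[7] M. Belkin, D. Hsu and J. Xu. Two models of double descent for weak features. *SIAM Journal on Mathematics of Data Science* 2, 2020. arXiv:1903.07571.

[8] T. Tao and V. Vu, with an appendix by M. Krishnapur. Random matrices: Universality of ESDs and the circular law. *Annals of Probability* 38, 2010.

[9] P. Richtárik and M. Takáč. Stochastic reformulations of linear systems: Algorithms and convergence theory. arXiv:1706.01108.

[10] J. D. Moorman, T. K. Tu, D. Molitor and D. Needell. Randomized Kaczmarz with averaging. arXiv:2002.04126.

[11] H. Zhu, H. Vardhan and A. Mazumdar. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971.

---

# Supplemental Material

## A Proof of Theorem 1

Step 2 of Section 5 uses the local rule only through (18). It therefore suffices to verify (18) with the scalars (10).

A gradient step changes the gap from $z$ to

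$$
z'=z-\frac{\alpha}{\tilde n}\sum_{j=1}^{\tilde n}x_j(x_j^\top z+\epsilon_j).
$$

The summands are independent, and each has mean $z$. Rotating $z$ onto the first axis shows that $\mathbb E\big[\|x_j\|^2(x_j^\top z)^2\big]=(3+(p-1))\|z\|^2$. Each summand thus has variance $(p+1)\|z\|^2+p\sigma^2$. By (4),

$$
\mathbb Ez'=(1-\alpha)z,\qquad \mathbb E\|z'\|^2=\mathcal A\|z\|^2+\frac{\alpha^2p\sigma^2}{\tilde n}.
$$

The batches are independent, so the gap $z_K$ after $K$ steps has mean $(1-\alpha)^Kz$ and mean square $\mathcal A^K\|z\|^2+\nu$. Since $u=z-z_K$, this is (18). ∎

## B Agreement with the Finite-$K$ Coefficients of [1]

For $K=1$, (10) reads $\rho_i=\alpha_i$, $\kappa_i=\alpha_i^2(p+1)/n_i$ and $\nu_i=\alpha_i^2p\sigma_i^2/n_i$. Then (7) and (8) are, term by term, the coefficients $H_t$ and $G_t$ of [1].

For general $K$, the coefficients $\mathcal J_t$ and $\mathcal Q_t$ of [1] have the same terms with $i\ne j$ as (7) and (8). After removing the factor $q_i^2$ and the client index, their diagonal terms are $\mathcal A^K$ and $\sum_{k=1}^K\mathcal B_k\mathcal A^{K-k}$. The first equals $(1-\rho)^2+\kappa$, as in (7).

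For the second, put $\beta=1-\alpha$ and $c=\alpha^2(\tilde n+p+1)/\tilde n$, so that $\mathcal A=1-2\alpha+c$. The definition of $\mathcal B_k$ in [1] is

$$
\begin{aligned}
\mathcal B_k&=\frac{\alpha^2p\sigma^2}{\tilde n}+\big[c+2(\alpha-c)(1-\beta^{k-1})\big]\|\gamma\|^2+2(\alpha-c)\beta^{k-1}\gamma^\top g_{t-1}\\
&=\frac{\alpha^2p\sigma^2}{\tilde n}+(1-\mathcal A)\|\gamma\|^2+2(\beta-\mathcal A)\beta^{k-1}\gamma^\top(g_{t-1}-\gamma).
\end{aligned}
$$

The last two terms telescope in the weighted sum, giving

$$
\begin{aligned}
\sum_{k=1}^K\mathcal B_k\mathcal A^{K-k}
&=\nu+(1-\mathcal A^K)\|\gamma\|^2+2(\beta^K-\mathcal A^K)\gamma^\top(g_{t-1}-\gamma)\\
&=\nu+(\rho^2+\kappa)\|\gamma\|^2+2\big(\rho(1-\rho)-\kappa\big)\gamma^\top g_{t-1}.
\end{aligned}
$$

This is the diagonal term of (8). Finally, substituting (10) into (9) gives the simple-case formulas of [1, Theorems 1 and 2]. The latter is stated there for $\overline{\|\gamma\|^2}=0$, while (9) allows any level of heterogeneity.
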